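# The Highest Breakdown Point for Principal Subspaces of Normal Distributions

Claude

*Autonomous unpublished manuscript*

We ask how much gross-error contamination any estimator of a $k$-dimensional principal subspace in $\mathbb R^p$ can withstand before its largest angle to that subspace reaches $\pi/2$. Suppose first that the center is known, that the $k$ leading eigenvalues are equal, and that so are the other $p-k$, with a given ratio $\kappa>1$. The answer is then exactly $1-\kappa^{-1/2}$ for all $k$ and $p$, at normal and at elliptical distributions. For the class of all normal distributions with $\lambda_k/\lambda_{k+1}\ge\kappa\ge2$, the necessary fraction of good data is instead of order $\kappa^{-1/2}\log\kappa$, uniformly in $k$ and $p$. The logarithm comes from Besicovitch sets. The exact result rests on a geometric inequality: projecting a subset of the sphere radially onto a random great subsphere does not increase the expected volume of its neighborhoods of radius less than $\pi/2$. This gives a sharp waist inequality for closed symmetric sets that meet every subspace of a given codimension, with no topological hypothesis.

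AMS classifications: 62H25, 62F35, 52A22.

Key words and phrases: Besicovitch set; breakdown point; maximum bias; principal component analysis; waist inequality.

## 1. INTRODUCTION

A single outlier can turn a classical principal component through a right angle. Kamiya and Eguchi [11] proposed to prevent this by minimizing a concave function $\rho$ of the squared orthogonal residuals. They argued that a method aimed at the principal subspace alone should have an advantage over one that estimates the whole covariance matrix. Their theory uses the influence function, and so concerns infinitesimal contamination. It leaves open how much contamination a method aimed at the principal subspace alone can tolerate.

Zamar [19] answered this for M-estimates of a hyperplane, and found that the answer depends on the signal-to-noise ratio. Bounds for particular estimators are given by Xu, Caramanis and Mannor [18] and by Sando and Hino [15]. Chen, Gao and Ren [2] obtain minimax rates, up to constants, under small contamination. The usual lower bound for all estimators compares two model distributions (Huber [7], He and Simpson [6]). It cannot detect breakdown here, because any two subspaces of equal dimension lie within $\pi/4$ of a third. To our knowledge, the optimum over all estimators has not been published.

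We use the angular notion of breakdown, as in [8]. An estimate $V$ has failed when some direction of the principal subspace $U$ is orthogonal to it. Write $\Pi_U$ for the orthogonal projection onto $U$, and $\varepsilon^*$ for the contamination level at which the minimax bias reaches $\pi/2$. We prove two statistical results.

(I) Consider the distributions $N_p(0,I+(\kappa-1)\Pi_U)$, with $\kappa>1$ given and $\dim U=k$. For estimates of dimension $r$, where $k\le r<p$,
$$
\varepsilon^*=1-\kappa^{-(r-k+1)/2}.\tag{1}
$$
The same holds for elliptical distributions with this center and these scatter matrices, even when the radial law is unknown.

(II) Consider all $N_p(\mu,\Sigma)$ with $\lambda_k/\lambda_{k+1}\ge\kappa\ge2$, and let $r=k$. For absolute constants $c,C>0$,
$$
c\,\frac{\log\kappa}{\sqrt\kappa}\le1-\varepsilon^*\le C\,\frac{\log\kappa}{\sqrt\kappa}.\tag{2}
$$
An unknown center is enough to produce the logarithm. For $k\ge2$, unequal leading eigenvalues are also enough. Thus neither restriction can simply be dropped from (I).

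The main step toward (1) is geometric. We show that a closed symmetric subset of the sphere which meets every subspace of codimension $r$ has neighborhoods at least as large as those of a great $r$-sphere. For rectifiable sets and infinitesimal radii this is Crofton's formula. For positive radii, such inequalities were obtained by Gromov [5] under topological hypotheses; see also Memarian [13] and Vershynin [17]. Without those hypotheses, the closest results are Gordon's escape theorem [4], which is not exact, and the kinematic formulas for convex cones (Amelunxen, Lotz, McCoy and Tropp [1]). The sets arising here are arbitrary compact unions of great spheres, so neither topology nor convexity is available.

Our functionals are theoretical benchmarks. They depend on the model and on the contamination level, and we make no claim about computing them efficiently.

The paper is arranged in the following way. Section 2 defines a minimax functional, and Section 3 states the geometric facts. We prove (1) in Section 4 and (2) in Section 5. Section 6 treats elliptical distributions and samples. Section 7 compares the optimum with the $\rho$-estimators. The longer proofs are in the Appendix.

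## 2. A MINIMAX FUNCTIONAL

Fix $1\le k\le r<p$, and let $\mathrm{Gr}_j$ be the set of $j$-dimensional linear subspaces of $\mathbb R^p$. Define $\angle(U,V)\in[0,\pi/2]$ by
$$
\cos\angle(U,V)=\min\{\|\Pi_Vu\|:u\in U,\ \|u\|=1\}.
$$
This is the largest angle between a vector of $U$ and the subspace $V$. It satisfies the triangle inequality and is a metric on each $\mathrm{Gr}_j$. It equals $\pi/2$ exactly when $U\cap V^\perp\ne\{0\}$.

A model $\mathcal P$ is a family of distributions $P$, each with a principal subspace $U(P)\in\mathrm{Gr}_k$. A functional $T$ is any map from distributions on $\mathbb R^p$ to $\mathrm{Gr}_r$. For $0<\varepsilon<1$, put
$$
B^*(\varepsilon)=\inf_T\ \sup_{P\in\mathcal P}\ \sup_H\ \angle\big(U(P),\,T\{(1-\varepsilon)P+\varepsilon H\}\big),
$$
where $H$ ranges over all distributions. The highest breakdown point is
$$
\varepsilon^*=\inf\{\varepsilon:B^*(\varepsilon)=\pi/2\}.
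$$

Suppose that each $P\in\mathcal P$ has a continuous density $f_P$. For a nonempty subfamily $\mathcal F$, define its mass and its radius by
$$
M(\mathcal F)=\int\sup_{P\in\mathcal F}f_P(x)\,dx,\qquad
R(\mathcal F)=\min_{V\in\mathrm{Gr}_r}\ \sup_{P\in\mathcal F}\angle(U(P),V).
$$
We call a minimizing $V$ a center of $\mathcal F$. For a distribution $G$, let
$$
\mathcal F_\varepsilon(G)=\{P\in\mathcal P:G\ge(1-\varepsilon)P\}.
$$
Define $T_\varepsilon(G)$ to be a center of this family, or any subspace if the family is empty.

**Proposition 2.1.** *The functional $T_\varepsilon$ is minimax, and*
$$
B^*(\varepsilon)=\sup\{R(\mathcal F):M(\mathcal F)\le(1-\varepsilon)^{-1}\}.\tag{3}
$$

*Proof.* The supremum of a family of continuous functions is the supremum of a countable subfamily. Hence $G$ dominates the measure with density $(1-\varepsilon)\sup_{\mathcal F_\varepsilon(G)}f_P$, and $M\{\mathcal F_\varepsilon(G)\}\le(1-\varepsilon)^{-1}$. So the bias of $T_\varepsilon$ is at most the right side of (3).

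Conversely, if $M(\mathcal F)\le(1-\varepsilon)^{-1}$, add mass to $(1-\varepsilon)\sup_{\mathcal F}f_P$ to obtain a distribution $G$. This $G$ is an $\varepsilon$-contamination of every member of $\mathcal F$. Every functional therefore has maximum bias at least $R(\mathcal F)$. ∎

For an orthogonally invariant model, the set of centers of $\mathcal F_\varepsilon(G)$ is orthogonally equivariant, and any member of it may be used.

## 3. GEOMETRIC FACTS

For a subset $S$ of the unit sphere $S^{p-1}$ and a subspace $W$, put
$$
h_S(x)=\sup_{\gamma\in S}\gamma^Tx,\qquad
S|W=\left\{\frac{\Pi_W\gamma}{\|\Pi_W\gamma\|}:\gamma\in S,\ \Pi_W\gamma\ne0\right\}.
$$
In this section $X$ is a spherically symmetric random vector with $\Pr(X=0)=0$. Random subspaces are uniformly distributed.

**Theorem 3.1.** *Let $S\subset S^{p-1}$ be nonempty and $2\le j\le p$. Let $W\in\mathrm{Gr}_j$ be random and independent of $X$. Then, for all $s>0$,*
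$$
\Pr\{h_{S|W}(X)>s\}\le\Pr\{h_S(X)>s\}.
$$

The proof is given in the Appendix. It uses the level-crossing method, which is familiar from the study of tubes around curves (Johnstone and Siegmund [10]).

Let $\sigma$ be the uniform distribution on the sphere, and let $S_t$ be the open neighborhood of $S$ of angular radius $t$. For $X\sim\sigma$, the theorem says that $E\,\sigma\{(S|W)_t\}\le\sigma(S_t)$ for $0<t<\pi/2$.

**Corollary 3.1.** *Let $S=-S$ be nonempty and closed, and let $F$ be a random subspace of codimension $r$, where $1\le r<p$. Then, for all $s>0$,*
$$
\Pr\{h_S(X)>s\}\ \ge\ \Pr(F\cap S\ne\emptyset)\ \Pr(X_1^2+\cdots+X_{r+1}^2>s^2).\tag{4}
$$
*In particular, if $S$ meets every subspace of codimension $r$, then*
$$
\sigma(S_t)\ge\sigma\{(S^r)_t\},\qquad 0<t<\pi/2,\tag{5}
$$
*where $S^r$ is a great $r$-sphere. Both bounds are equalities for $S=S^r$.*

*Proof.* Take $j=r+1$ in Theorem 3.1 and put $F=W^\perp\oplus\mathbb R\,\Pi_WX$. The pair $W^\perp\subset F$ has a rotation invariant law and is independent of $\|\Pi_WX\|$.

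Given $F$, the subspace $W^\perp$ is a random hyperplane of $F$. So if $F$ meets $S$, then almost surely it does so at a point outside $W^\perp$. By the symmetry of $S$, the set $S|W$ then contains $\Pi_WX/\|\Pi_WX\|$, and $h_{S|W}(X)=\|\Pi_WX\|$. Now (4) follows from Theorem 3.1. ∎

We note two consequences.

(i) By the Borsuk–Ulam theorem, (5) applies to the zero set of any odd continuous map $S^{p-1}\to\mathbb R^{p-1-r}$. It also applies to the image of any odd continuous map $S^r\to S^{p-1}$. Thus these two forms of the waist inequality (compare [5, 17]) hold for all pairs of dimensions.

(ii) Let $X$ be standard normal, let $w=Eh_S(X)$, and let $m_r$ be the median of $\chi_{r+1}$. If $w<m_r$, then (4) and Gaussian concentration give
$$
\Pr(F\cap S\ne\emptyset)\le2\exp\{-(m_r-w)^2/2\}.
$$
So (4) is a form of Gordon's theorem [4] that is exact at great $r$-spheres.

## 4. THE EXACT BREAKDOWN POINT

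For $\kappa>1$, let
$$
\Sigma_U=I+(\kappa-1)\Pi_U,\qquad \mathcal N_0(\kappa)=\{N_p(0,\Sigma_U):U\in\mathrm{Gr}_k\}.
$$

**Theorem 4.1.** *For the model $\mathcal N_0(\kappa)$ and all $1\le k\le r<p$,*
$$
B^*(\varepsilon)<\pi/2\quad\text{if and only if}\quad \varepsilon<1-\kappa^{-(r-k+1)/2}.
$$

*Proof.* We identify a subfamily $\mathcal F$ with its set of subspaces. Neither $M$ nor $R$ changes on taking closures, so we may assume that $\mathcal F$ is compact. Let $S$ be the set of unit vectors lying in members of $\mathcal F$. It is closed and symmetric.

The density of $N_p(0,\Sigma_U)$ relative to $N_p(0,I)$ is $\kappa^{-k/2}\exp\{(1-\kappa^{-1})\|\Pi_Ux\|^2/2\}$. Also $\sup_{U\in\mathcal F}\|\Pi_Ux\|=h_S(x)$. Hence
$$
M(\mathcal F)=\kappa^{-k/2}E\exp\{(1-\kappa^{-1})h_S(X)^2/2\},\qquad X\sim N_p(0,I).\tag{6}
$$

If $R(\mathcal F)=\pi/2$, then $S$ meets $V^\perp$ for every $V\in\mathrm{Gr}_r$. By Corollary 3.1, $h_S(X)^2$ is stochastically at least $\chi^2_{r+1}$. Therefore
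$$
M(\mathcal F)\ge\kappa^{-k/2}E\exp\{(1-\kappa^{-1})\chi^2_{r+1}/2\}=\kappa^{(r-k+1)/2}.\tag{7}
$$

Suppose that $(1-\varepsilon)^{-1}<\kappa^{(r-k+1)/2}$. Both $R$ and $M$ are continuous in the Hausdorff metric, the latter by dominated convergence. The compact families with $M\le(1-\varepsilon)^{-1}$ thus form a compact space, on which $R$ attains its maximum. By (7) this maximum is less than $\pi/2$, and by (3) it equals $B^*(\varepsilon)$.

For the converse, let $\mathcal F$ consist of all $k$-dimensional subspaces of a fixed $W\in\mathrm{Gr}_{r+1}$. Every $V^\perp$ meets $W$ nontrivially, so $R(\mathcal F)=\pi/2$. Equality holds in (7), and (3) completes the proof. ∎

For $r=k$, the breakdown points at $\kappa=2,4,9$ are about $0.29$, $0.50$ and $0.67$, whatever the dimensions. Values above $1/2$ are possible because one subspace can be oblique to many competing candidates. Each extra fitted dimension divides the necessary fraction of good data by $\sqrt\kappa$. The theorem gives no explicit lower bound for the margin $\pi/2-B^*(\varepsilon)$.

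## 5. UNKNOWN LOCATION AND EIGENVALUES

In this section $r=k$. Let $\mathcal N(\kappa)$ be the family of all $N_p(\mu,\Sigma)$ whose eigenvalues $\lambda_1\ge\cdots\ge\lambda_p>0$ satisfy $\lambda_k\ge\kappa\lambda_{k+1}$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that the following hold for $\kappa\ge2$ and $1\le k<p$.*

*(i) If $1-\varepsilon\ge C\kappa^{-1/2}\log\kappa$, then for the model $\mathcal N(\kappa)$,*
$$
\frac{1-\varepsilon}{6}\le\frac\pi2-B^*(\varepsilon)\le\pi(1-\varepsilon).
$$

*(ii) If $1-\varepsilon\le c\kappa^{-1/2}\log\kappa$, then $B^*(\varepsilon)=\pi/2$. This holds already for the submodel $\{N_p(\mu,\Sigma_U):\mu\in\mathbb R^p,\ U\in\mathrm{Gr}_k\}$. For $k\ge2$ it also holds for the submodel of $\mathcal N(\kappa)$ with $\mu=0$.*

We need three lemmas. The first bounds the overlap of two model distributions.

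**Lemma 5.1.** *If $P,P'\in\mathcal N(\kappa)$ and $\theta=\angle(U(P),U(P'))>0$, then*
$$
\int\min(f_P,f_{P'})\le\frac{\pi}{\theta\sqrt\kappa}.
$$

*Proof.* Let $t_1^2\ge\cdots\ge t_p^2$ be the eigenvalues of $\Sigma'^{-1}\Sigma$, with $t_j>0$. The Hellinger affinity is largest when the means agree, so
$$
\int\min(f_P,f_{P'})\le\int\sqrt{f_Pf_{P'}}\le\prod_{j=1}^p\left(\frac{2t_j}{1+t_j^2}\right)^{1/2}\le2\left(\frac{t_p}{t_1}\right)^{1/2}.
$$
There is a unit vector $a\perp U(P')$ with $\|\Pi_{U(P)}a\|=\sin\theta$. Hence
$$
t_1^2\ge\frac{a^T\Sigma a}{a^T\Sigma'a}\ge\frac{\lambda_k\sin^2\theta}{\lambda'_{k+1}}.
$$
Likewise $t_p^{-2}\ge\lambda'_k\sin^2\theta/\lambda_{k+1}$. Thus $t_1/t_p\ge\kappa\sin^2\theta$, and it remains to use $\sin\theta\ge2\theta/\pi$. ∎

The second lemma finds a subspace oblique to finitely many others. It adapts to determinants the product-maximization argument of Ortega-Moreno [14] and Zhao [20] for the zone theorem of Jiang and Polyanskii [9].

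**Lemma 5.2.** *Let $U_1,\dots,U_N\in\mathrm{Gr}_k$, and let $m_i>0$ with $\sum m_i\le1$. There is $V\in\mathrm{Gr}_k$ with $\angle(U_i,V)\le\pi/2-m_i/3$ for all $i$.*

The third is a Besicovitch construction for normal densities. It is a weighted version of the constructions of Sawyer [16] and Keich [12]. For a line $\ell$ through the origin of $\mathbb R^2$, let $g_\ell$ be the centered normal density with variance $1$ along $\ell$ and $1/\kappa$ across it.

**Lemma 5.3.** *For $\kappa\ge2$ there is a bounded family of vectors $\mu_\ell\in\mathbb R^2$ such that, for every real $\xi\ne0$,*
$$
\int_{\mathbb R^2}\sup_\ell g_\ell(z-\xi\mu_\ell)\,dz\le C\,(|\xi|+|\xi|^{-1/2})\frac{\sqrt\kappa}{\log\kappa}.
$$

Lemmas 5.2 and 5.3 are proved in the Appendix.

*Proof of Theorem 5.1(i).* Put $\alpha=1-\varepsilon$ and $\delta=\pi/\sqrt\kappa$. If $C$ is large enough, the hypothesis implies
$$
\delta<1,\qquad \alpha>2\delta\{1+6\log(1/\delta)\}.\tag{8}
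$$
By (3), the first inequality amounts to showing that $M(\mathcal F)\le1/\alpha$ implies $R(\mathcal F)\le\pi/2-\alpha/6$. By compactness of $\mathrm{Gr}_k$, it is enough to treat a finite family. Denote its densities by $f_i$ and its principal subspaces by $U_i$.

We begin with Córdoba's second-moment argument [3]. Put $K_{ij}=\min\{1,\delta/\angle(U_i,U_j)\}$. For a probability vector $w$, the function $\sum_iw_i1\{0<y<f_i(x)\}$ of $(x,y)$ has integral one, and it vanishes outside a set of measure $M(\mathcal F)$. The Cauchy–Schwarz inequality and Lemma 5.1 give
$$
1\le M(\mathcal F)\sum_{i,j}w_iw_j\int\min(f_i,f_j)\le\alpha^{-1}w^TKw.
$$
Choose $w$ to minimize $w^TKw$. Differentiating toward each vertex of the simplex gives $(Kw)_i\ge w^TKw\ge\alpha$ for every $i$.

Let $m_i(s)$ be the total weight of the indices $j$ with $\angle(U_i,U_j)\le s$. Then
$$
(Kw)_i=\int_\delta^\infty m_i(s)\,\delta s^{-2}\,ds.
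$$
If $m_i(s)\le\alpha/2+6s$ throughout $[\delta,1]$, this integral would be at most $\alpha/2+6\delta\log(1/\delta)+\delta$. By (8) that is less than $\alpha$. So every $i$ has a radius $s_i$ with
$$
m_i(s_i)>\alpha/2+6s_i.
$$

Go through the indices in decreasing order of $s_i$. Retain $i$ if $\angle(U_i,U_j)>s_i+s_j$ for every $j$ already retained. The retained balls are disjoint, so their weights $m_i(s_i)$ sum to at most one. Lemma 5.2 gives a $V$ such that
$$
\angle(U_i,V)\le\pi/2-\alpha/6-2s_i
$$
for all retained $i$. Every $U_j$ is within $2s_i$ of some retained $U_i$. Hence $\angle(U_j,V)\le\pi/2-\alpha/6$ for all $j$.

For the second inequality, fix a plane $E$ and a subspace $U_0\perp E$ of dimension $k-1$. Consider the pencil
$$
\{U_0\oplus\ell:\ \ell\text{ a line in }E\}.\tag{9}
$$
Its members cover a space of dimension $k+1$, so every $V\in\mathrm{Gr}_k$ is at angle $\pi/2$ from one of them. Take the distributions $N_p(0,\Sigma_U)$ for $N=\lfloor1/\alpha\rfloor\ge1/(2\alpha)$ equally spaced members. This family has mass at most $N$ and radius at least $\pi/2-\pi/(2N)\ge\pi/2-\pi\alpha$. ∎

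*Proof of Theorem 5.1(ii).* Start with the planar densities $g_\ell(z-\mu_\ell)$. Append $k-1$ independent $N(0,1)$ coordinates and $p-k-1$ independent $N(0,1/\kappa)$ coordinates, and multiply the vector by $\sqrt\kappa$. These operations preserve the mass, which is at most $C\sqrt\kappa/\log\kappa$. The resulting distributions have the form $N_p(\mu,\Sigma_U)$, with $U$ running through a pencil (9). The first assertion follows from (3).

Now let $k\ge2$, and apply Lemma 5.3 with $2\kappa$ in place of $\kappa$. Let $\xi\sim N(0,1)$ be independent of $Z_\ell\sim g_\ell$. For $L>0$ consider the centered normal vectors
$$
(L\xi,\ Z_\ell+\xi\mu_\ell)\in\mathbb R^3.
$$
Append $k-2$ independent $N(0,1)$ coordinates and $p-k-1$ independent $N(0,1/(2\kappa))$ coordinates. Since $E(|\xi|+|\xi|^{-1/2})<\infty$, conditioning on $\xi$ shows that this family has mass at most $C\sqrt\kappa/\log\kappa$ for every $L$.

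On the first three coordinates, the inverse covariance is the quadratic form
$$
x_0^2/L^2+(z-x_0\mu_\ell/L)^T\operatorname{Cov}(Z_\ell)^{-1}(z-x_0\mu_\ell/L).
$$
It converges uniformly in $\ell$ as $L\to\infty$. The full limiting matrix has the eigenvalue $0$ once, $1$ with multiplicity $k-1$, and $2\kappa$ with multiplicity $p-k$. So the family lies in $\mathcal N(\kappa)$ for large $L$, and its principal subspaces converge uniformly to a pencil (9). Its radius tends to $\pi/2$, and (3) applies. ∎

We have not extended Theorem 5.1 to $r>k$. For $k=1$ and $r=p-1$, a family has radius $\pi/2$ exactly when its axes are dense among all directions. With unknown centers, minimizing its mass is then a weighted form of the Kakeya problem in $\mathbb R^p$.

## 6. EXTENSION TO ELLIPTICAL DISTRIBUTIONS

Let $\mathcal E_0(\kappa)$ consist of the laws of $\Sigma_U^{1/2}X$, where $U\in\mathrm{Gr}_k$ and $X$ is any spherically symmetric vector with $\Pr(X=0)=0$. No moments or densities are assumed, and the overall scale is arbitrary.

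**Theorem 6.1.** *For $k\le r<p$, the models $\mathcal E_0(\kappa)$ and $\mathcal N_0(\kappa)$ have the same minimax bias. In particular, (1) holds for $\mathcal E_0(\kappa)$.*

*Proof.* The law $A_U$ of the direction $x/\|x\|$ does not depend on the radial law. Let $a_U$ be its density relative to $\sigma$. In the normal model, the subspace maximizing the density over a compact family is the same along each ray. Integration in polar coordinates therefore shows that $\int\sup_{U\in\mathcal F}a_U\,d\sigma$ equals the mass (6).

Given $G$, form the family of those $U$ for which the law of the direction under $G$ dominates $(1-\varepsilon)A_U$, ignoring any mass at the origin. This family contains the true subspace and has mass at most $(1-\varepsilon)^{-1}$. By (3), its center has error at most the normal minimax bias. The reverse inequality holds because $\mathcal N_0(\kappa)\subset\mathcal E_0(\kappa)$. ∎

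The same threshold is reached from samples, for fixed $p$. Let $\varepsilon<\varepsilon'<\varepsilon^*$, and choose $\eta>0$ with
$$
(1-\varepsilon)(1-\eta)/(1+\eta)\ge1-\varepsilon'.
$$
Partition the sphere into finitely many cells of positive measure, on each of which every $a_U$ varies by a factor of at most $1+\eta$. Keep $U$ if the empirical frequency of each cell $D$ is at least $(1-\varepsilon)(1-\eta)A_U(D)$.

The family kept has mass at most $(1-\varepsilon')^{-1}$. Its center is therefore within $B^*(\varepsilon')<\pi/2$ of all its members. Suppose that $n$ observations include an i.i.d. sample of size at least $(1-\varepsilon)n$ from $P\in\mathcal E_0(\kappa)$. By the law of large numbers, $U(P)$ is kept with probability tending to one, whatever the other observations are.

## 7. COMPARISON WITH $\rho$-ESTIMATION

With the center fixed at zero, the subspace $\rho$-estimator of [11, Section 7] minimizes $E_G\,\rho\{z_V(x)\}$ over $V\in\mathrm{Gr}_k$, where $z_V(x)=\frac12\|\Pi_{V^\perp}x\|^2$. Here $\rho$ is nondecreasing and concave, with $\rho(0)=0$ and $\rho'(0)=1$.

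**Proposition 7.1.** *Let $m=p-k\ge3$. At $N_p(0,\Sigma_U)$, every such estimator has maximum bias $\pi/2$ whenever*
$$
\frac{\varepsilon}{1-\varepsilon}>\frac{\kappa-1}{\sqrt{2(m-1)}}.
$$

*Proof.* Let $H$ be a point mass at $Le$, where $e\perp U$ is a unit vector. Obtain $V_1$ by exchanging one vector of an orthonormal basis of $U$ for $e$. At the model, $2z_{V_1}$ has the law of $\chi^2_{m-1}+\kappa\chi^2_1$, with independent terms, while every $2z_V$ is stochastically at least $\chi^2_m$. Any minimizer $V$ therefore satisfies
$$
\varepsilon\rho\{L^2z_V(e)\}\le(1-\varepsilon)\Delta,\qquad \Delta=E\rho(z_{V_1})-E\rho(\chi^2_m/2)<\infty.
$$
The density of $\chi^2_{m-1}$ is log-concave, and so is at most the reciprocal of its standard deviation. For bounded $\rho$, comparison of the two distribution functions gives $\Delta\le\rho(\infty)(\kappa-1)/\sqrt{2(m-1)}$.

Thus $(1-\varepsilon)\Delta<\varepsilon\rho(\infty)$, whether or not $\rho$ is bounded. It follows that $z_V(e)\to0$ as $L\to\infty$, and hence that $\angle(U,V)\to\pi/2$. ∎

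For $\kappa=4$ and $p-k=201$, every such $\rho$-estimator has broken down at $14\%$ contamination, while the optimum is $50\%$. For fixed $\kappa$, the first figure tends to zero as $p-k$ grows, and the second does not change.

## APPENDIX

### Proof of the Projection Inequality

*Reductions.* It suffices to prove Theorem 3.1 for finite $S$. Indeed, take increasing finite subsets whose union is dense in $S$. Their functions $h$ increase to $h_S$. The same is true after projection, since the normalized projection is continuous off $W^\perp$. Monotone convergence then gives the general case.

It also suffices to take $j=p-1$ and $p\ge3$. A random subspace is obtained by choosing random hyperplanes successively, each inside the preceding subspace. For finite $S$, the normalized projections almost surely compose. Moreover, if $S\subset W$, then $h_S(X)=h_S(\Pi_WX)$, and $\Pi_WX$ is spherically symmetric in $W$. Finally, by conditioning on $\|X\|$, we may assume that $X\sim\sigma$.

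Let $(x,e)$ be a uniformly distributed orthonormal pair. Put
$$
Y=\{h_S(x)_+\}^2,\qquad \tilde Y=\{h_{S|e^\perp}(x)_+\}^2,\qquad \nu=(p-2)/2>0.
$$
Let $\beta$ be an independent $\mathrm{Beta}(\nu+\frac12,\frac12)$ variable. This is the law of $\|\Pi_WX\|^2$, so $\{h_{S|W}(X)_+\}^2$ has the law of $\beta\tilde Y$. We shall show that
$$
E\,\Phi(\beta\tilde Y)\le E\,\Phi(Y)\tag{10}
$$
for every polynomial $\Phi$ that is nondecreasing on $[0,1]$ and has $\Phi(0)=0$. Bernstein polynomials preserve monotonicity, so (10) extends to all continuous nondecreasing functions. This gives the required stochastic ordering.

Define $\Psi(y)=E\Phi(\beta y)$ for $0\le y\le1$, and $\Psi(y)=0$ for $y<0$. This function is nondecreasing and Lipschitz.

*A path that reaches $\tilde Y$.* For $|\theta|<\pi/2$, let
$$
x_\theta=x\cos\theta+e\sin\theta,\qquad Y_\theta=\{h_S(x_\theta)_+\}^2,\qquad
\varphi(\theta)=1-\frac{1-Y_\theta}{\cos^2\theta}.
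$$
The function $\varphi$ is locally Lipschitz and at most one. Almost surely $\pm e\notin S$, and then $\varphi\to-\infty$ at both ends of the interval.

Suppose that $\tilde Y>0$. Then $\tilde Y=a^2/(1-b^2)$, where $a=\gamma^Tx>0$ and $b=\gamma^Te$ for some $\gamma\in S$. With $\tau=\tan\theta$,
$$
\varphi(\theta)\ge\{(a+b\tau)_+\}^2-\tau^2.
$$
At $\tau=ab/(1-b^2)$ the right side equals $\tilde Y$. Thus $\Psi(\varphi)$ starts at zero, reaches at least $\Psi(\tilde Y)$, and returns to zero. Its total variation gives
$$
2\Psi(\tilde Y)\le\int_{-\pi/2}^{\pi/2}1\{\varphi>0\}\,\Psi'(\varphi)\,|\varphi'|\,d\theta.\tag{11}
$$
This inequality is trivial when $\tilde Y=0$.

*The expected variation.* For fixed $\theta$, the pair $(x_\theta,dx_\theta/d\theta)$ is a uniformly distributed orthonormal pair. The point $\gamma\in S$ maximizing $\gamma^Tx_\theta$ is almost surely unique, and it depends only on $x_\theta$. On the event $Y_\theta>0$, its component orthogonal to $x_\theta$ has length $\sqrt{1-Y_\theta}$. Hence
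$$
\frac{dY_\theta}{d\theta}=2\sqrt{Y_\theta(1-Y_\theta)}\;\omega,
$$
where $\omega$ is independent of $Y_\theta$ and is distributed as one coordinate of a uniform point of $S^{p-2}$. Its density is proportional to $(1-\omega^2)^{\nu-1}$ on $(-1,1)$.

The law of $Y_\theta$ is that of $Y$. By Fubini's theorem, we may therefore compute the expectation of (11) with a single independent pair $(Y,\omega)$ for all $\theta$. The expressions to be integrated are then
$$
\varphi=Y-(1-Y)\tan^2\theta,\qquad
|\varphi'|=\frac{2\sqrt{1-Y}}{\cos^2\theta}\,\big|\sqrt Y\,\omega-\sqrt{1-Y}\tan\theta\big|.
$$
Only $0<Y<1$ contributes. Substitute $v=\sqrt{(1-Y)/Y}\,\tan\theta$. Then $\varphi=Y(1-v^2)$ and $|\varphi'|\,d\theta=2Y|\omega-v|\,dv$. Consequently,
$$
E\,\Psi(\tilde Y)\le E\,(\mathcal K\Psi)(Y),\qquad
(\mathcal K\Psi)(y)=y\int_{-1}^1\Psi'\{y(1-v^2)\}\,E|\omega-v|\,dv.\tag{12}
$$

*Identification of $\mathcal K$.* Write $|\omega-v|=\omega\operatorname{sgn}(\omega-v)+v\operatorname{sgn}(v-\omega)$, and note that
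$$
\int_{-1}^1\omega\operatorname{sgn}(\omega-v)(1-\omega^2)^{\nu-1}d\omega=\frac{(1-v^2)^\nu}{\nu}.
$$
Applying this identity to both terms, we obtain for integers $q\ge1$
$$
\int_{-1}^1\!\int_{-1}^1|\omega-v|(1-\omega^2)^{\nu-1}(1-v^2)^{q-1}d\omega\,dv
=\left(\frac1\nu+\frac1q\right)\frac{\sqrt\pi\,\Gamma(\nu+q)}{\Gamma(\nu+q+\frac12)}.
$$
The normalizing constant for $\omega$ is $\sqrt\pi\,\Gamma(\nu)/\Gamma(\nu+\frac12)$. So $\mathcal K$ multiplies the monomial $y^q$ by
$$
\frac{\Gamma(\nu+q+1)\,\Gamma(\nu+\frac12)}{\Gamma(\nu+1)\,\Gamma(\nu+q+\frac12)}=\frac1{E\beta^q}.
$$
The passage from $\Phi$ to $\Psi$ multiplies $y^q$ by $E\beta^q$. Hence $\mathcal K\Psi=\Phi$, and (12) is (10). ∎

### Construction of an Oblique Subspace

We prove Lemma 5.2. Represent subspaces by $p\times k$ matrices with orthonormal columns, and choose $V$ to maximize
$$
\prod_i|\det(V^TU_i)|^{m_i}.
$$
The maximum is positive, since a random $V$ makes every factor nonzero. We bound $\phi=\angle(U_1,V)<\pi/2$; the other indices are treated in the same way. We may suppose that $\phi>0$.

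Take a unit vector $a\in V$ with $\Pi_V\Pi_{U_1}a=a\cos^2\phi$. The unit vector $b=\Pi_{U_1^\perp}a/\sin\phi$ has the form $a\sin\phi+u\cos\phi$, where $u\perp V$ is a unit vector. Use $a$ as a column of $V$, and let $V_\theta$ be obtained by replacing it with $a\cos\theta+u\sin\theta$.

A determinant is linear in each row, so $\det(V_\theta^TU_i)=c_i\sin(\theta-\theta_i)$ with $c_i\ne0$. Since $b\perp U_1$, we may take $\theta_1=\pi/2-\phi$. Put
$$
f(\zeta)=\sum_im_i\log|\sin(\zeta-\theta_i)|.
$$
On the real axis $f\le f(0)$. In the upper half-plane, $f(\zeta)-\operatorname{Im}\zeta$ is harmonic and bounded above. The maximum principle gives $f(\mathrm iy)\le f(0)+y$ for $y>0$.

Now $|\sin(\mathrm iy-\theta)|^2=\sin^2\theta+\sinh^2y$, so every term of $f(\mathrm iy)-f(0)$ is nonnegative. Keeping only the first term, we get
$$
\frac{m_1}{2}\log\left(1+\frac{y^2}{\cos^2\phi}\right)\le y.
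$$
With $y=m_1$, this yields $\pi/2-\phi\ge\cos\phi\ge m_1\{\exp(2)-1\}^{-1/2}\ge m_1/3$. ∎

### Construction of a Besicovitch Family

We prove Lemma 5.3. Let $n=\lceil\frac18\log_2\kappa\rceil$. Define an increasing bijection $\tau:(-1,1)\to\mathbb R$ by
$$
\tau(u)=\operatorname{sgn}(u)\{(1-|u|)^{-2}-1\}.
$$
Its derivative is $\tau'(u)=2(1-|u|)^{-3}=2(1+|\tau(u)|)^{3/2}$. For $j\ge1$, put
$$
u_j=\frac{\min(j,2n-1)}{n}-1,\qquad t_j=\tau(u_j).
$$
For each slope $a\in[0,1]$, fix a binary expansion $a=\sum_jd_j2^{-j}$, and define the intercept
$$
b(a)=-\sum_jd_j2^{-j}t_j.
$$
This is a bounded function of $a$, and $ax+b(a)=\sum_jd_j2^{-j}(x-t_j)$.

Fix $x=\tau(u)$, and let $J=\lfloor n(u+1)\rfloor<2n$. For $i\ge1$ we have $|u_{J+i}-u|\le i/n$ and $1-|u_{J+i}|\ge1/n$. It follows that $1-|u|\le(1+i)(1-|u_{J+i}|)$. By the mean value theorem,
$$
|x-t_{J+i}|\le\frac{2i(1+i)^3}{n}(1+|x|)^{3/2}.
$$
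Once $d_1,\dots,d_J$ are fixed, $ax+b(a)$ lies in an interval of length $\sum_{j>J}2^{-j}|x-t_j|$. The set $\{ax+b(a):0\le a\le1\}$ is therefore covered by at most $4^n$ intervals, of total length at most
$$
\sum_{i\ge1}2^{-i}|x-t_{J+i}|\le\frac Cn(1+|x|)^{3/2}.\tag{13}
$$

For the line $\ell$ of slope $a$, take $\mu_\ell=(0,b(a))$. We have
$$
g_\ell(z)=\frac{\sqrt\kappa}{2\pi}\exp\left\{-\frac{\|z\|^2+(\kappa-1)\operatorname{dist}(z,\ell)^2}{2}\right\}.
$$
Since $a\le1$ and $\kappa\ge2$, it follows that for $z=(x,y)$,
$$
g_\ell(z-\xi\mu_\ell)\le\frac{\sqrt\kappa}{2\pi}\exp\left[-\frac{x^2}{2}-\frac\kappa8\{y-ax-\xi b(a)\}^2\right].
$$
For an interval $D$ of length $|D|$, the integral of $\exp\{-\kappa\operatorname{dist}(y,D)^2/8\}$ is $|D|+\sqrt{8\pi/\kappa}$. Apply (13) at $x/\xi$, scale the intervals by $\xi$, and integrate first in $y$ and then in $x$. This gives
$$
\int\sup_{0\le a\le1}g_\ell(z-\xi\mu_\ell)\,dz\le C\left\{\frac{\sqrt\kappa}{n}(|\xi|+|\xi|^{-1/2})+4^n\right\}.
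$$
Here $4^n\le4\kappa^{1/4}\le C\sqrt\kappa/\log\kappa$, and $|\xi|+|\xi|^{-1/2}\ge1$. Four copies of this family, rotated through multiples of $\pi/4$, contain every direction. ∎
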